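# Ridgeless Regression with Tunable Kernels: The Exact Double Descent Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

The learning curve of random features is known precisely when the features are frozen, and it blows up at the interpolation threshold. This paper computes the curve when the spectral measure is trained together with the weights. The dimension $d$ is fixed, and the $M$ frequencies range over a box of superpolynomial size $R$. For every global minimizer of the nonconvex objective, the error at a test point is asymptotically Gaussian, with a variance given in closed form for every width and penalty level. The variance peaks at $M\asymp n/(d\log R)$ and never exceeds the noise variance. The minimum-norm interpolant with $M\ge n$ tuned features is consistent, with no smoothness assumption on the target.

## 1 Introduction

A random features model [Rahimi and Recht, 2007] draws $M$ frequencies once and then fits a linear model to $n$ examples. As the ridge penalty vanishes, its test error becomes singular at $M=n$ in the standard solvable models, and descends again beyond that point [Mei and Montanari, 2022; Jacot et al., 2020]. Li, Liu and Zhang [2022] studied this ridgeless regime and proposed to train the frequencies as well, with the trace of the kernel matrix as the regularizer. Their experiments favor the tuned kernel, but their theorems concern frozen features.

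This leaves two questions. 1) What is the learning curve of a tunable kernel? Trained frequencies depend on the label noise, so the random matrix methods behind the known curves do not apply. 2) Can a tuned kernel interpolate noise and still generalize? In fixed dimension, standard fixed kernels cannot.

This paper answers both questions for global minimizers over a wide frequency range. Put $L=d\log R$, and let $\sigma^2$ be the noise variance. The contributions are as follows.

**1) The exact learning curve.** The training error, the norm and the law of the test error converge to explicit limits. In units of $\sigma$, these depend only on the penalty level and on $\rho=\lim ML/n$. They do not depend on the target, the input density or the shape of the noise.

**2) The ridgeless regime.** As the penalty is removed at fixed $\rho$, the training error becomes $\sigma^2e^{-2\rho}$ and the error variance becomes $\sigma^2(1-e^{-2\rho})$. No singularity appears. For $M\ge n$, exact interpolation is consistent.

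**3) A Gaussian limit for trained features.** The main step shows that a cosine network of the relevant size, however it is chosen from the data, splits into a part carrying almost no information and a conditionally Gaussian part. This reduces the nonconvex problem to a scalar control problem.

## 2 Related Work

**Double Descent with Frozen or Trained Features.** Exact curves for frozen features include Mei and Montanari [2022] and, for Fourier features in high dimension, Liao et al. [2020]. Erba et al. [2025] treat trained quadratic networks with high-dimensional Gaussian inputs. Li and Lin [2025] train the eigenvalues of a kernel and prove rates under early stopping. I know of no earlier exact curve over all widths for trained frequencies in fixed dimension.

**Interpolation of Noisy Data.** Laplace kernel interpolation is inconsistent in fixed dimension for every bandwidth [Rakhlin and Zhai, 2019]. Haas et al. [2023] restore consistency by building a spike into the kernel. For independent Gaussian features, Wang et al. [2022] prove consistency of minimum $\ell_1$-norm interpolation, which is the closest precedent for Theorem 2. Other norms and parametrizations are studied by Zhou and Ge [2023], Kur and Bizeul [2026], and Barzilai and Shamir [2026]. Here, by contrast with the Gaussian model, all features are functions of the same $d$ coordinates.

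**Sparse Regression as Lossy Compression.** For Gaussian dictionaries, the value $\sigma^2e^{-2\rho}$ is known from rate-distortion theory [Lapidoth, 1997] and is attained greedily [Venkataramanan et al., 2014]. Donoho [2002] relates compression to a doubling of risk. I have not seen the curve at positive penalty even for Gaussian dictionaries.

The proofs borrow soft covering [Wyner, 1975], the passage to a spread family [Alweiss et al., 2021], the idea behind central limit theorems for lacunary series [Salem and Zygmund, 1947], and nested entropy constraints as in the generalized random energy model [Derrida, 1985].

## 3 Problem setup

We observe $n$ independent copies of $(x,y)$, where $x\sim\mu$ and $y=f^*(x)+\epsilon$. The training error is $\widehat{\mathcal E}(f)=\frac1n\sum_i(f(x_i)-y_i)^2$.

### 3.1 Random Features with Tunable Kernels

A spectral measure with frequencies $\omega_j\in[-R,R]^d$ and masses $\nu_j\ge0$ defines the feature map
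$$\phi(x)=\big(\sqrt{2\nu_j}\cos(\omega_j\cdot x),\ \sqrt{2\nu_j}\sin(\omega_j\cdot x)\big)_{j\le M}$$
and the kernel matrix $\mathbf K=\phi(X)\phi(X)^\top$. For $f=\langle w,\phi\rangle$ we minimize, over frequencies, masses and weights,
$$\widehat{\mathcal E}(f)+\beta\Big(\frac{\operatorname{Tr}\mathbf K}{2n}+\|w\|^2\Big).$$

This differs from the objective of Li et al. [2022] in two linked ways. The masses are trained, since otherwise the trace of a shift-invariant kernel is constant. The term $\|w\|^2$ then fixes the scale, since otherwise the trace could be sent to zero without changing $f$.

Let $\psi_\theta(x)=\sqrt2\cos(\omega\cdot x+b)$ for $\theta=(\omega,b)$. A *network* is a sum $f=\sum_ja_j\psi_{\theta_j}$ with $a_j\ge0$, and we write $\|f\|_1=\sum_ja_j$. Since $a_j=\sqrt{\nu_j}\|w_j\|$, optimizing the masses gives the equivalent objective
$$J(f)=\widehat{\mathcal E}(f)+2\beta\|f\|_1\tag{1}$$
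over networks with at most $M$ features. This reduction is standard in kernel learning [Micchelli and Pontil, 2005].

### 3.2 Ridgeless Regression with Tunable Kernels

The ridgeless interpolant $\widehat f_0$ minimizes $\|f\|_1$ subject to $f(x_i)=y_i$ for all $i$. Equivalently, it is kernel ridgeless regression with a kernel that minimizes $\operatorname{Tr}(\mathbf K)\,\boldsymbol y^\top\mathbf K^\dagger\boldsymbol y$ among those able to fit the labels. By Carathéodory's theorem, $n$ features suffice to attain the minimum.

## 4 Main Results

**Assumption 1 (Data).** The law $\mu$ has a bounded density on $[0,1]^d$, with $d$ fixed. The noise is independent of $x$, with mean zero and variance $\sigma^2>0$, and $\mathbb Ey^4<\infty$.

**Assumption 2 (Frequency range).** $L=d\log R$ satisfies $L/\log n\to\infty$ and $L\le\sqrt n$.

We write $\widehat f-f^*\Rightarrow\mathcal N(0,s^2)$ if, for every bounded continuous $\chi$,
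$$\int\chi(\widehat f-f^*)\,d\mu\to\mathbb E\chi(sZ)\quad\text{in probability},\qquad Z\sim\mathcal N(0,1).$$
The truncated excess risk $\int\min\{(\widehat f-f^*)^2,t\}\,d\mu$ then tends to $s^2$ as $n\to\infty$ and then $t\to\infty$.

### 4.1 The Learning Curve

For $\lambda\in(0,1)$ and $\rho\in[0,\infty)$, let $s_0\ge s_1>0$ solve
$$s_1^2=\lambda s_0(s_0+1),\qquad s_0-s_1+\log\frac{s_0}{s_1}=\rho.\tag{2}$$
The solution is unique, because $s_0/s_1$ and $s_0-s_1$ both increase with $s_0\ge\lambda/(1-\lambda)$. With $\kappa=1/(s_0(s_0+1))$, define
$$D=\kappa^2s_1^2(s_1+1)^2,\qquad B=\kappa\big[(s_0+1)^2-(s_1+1)^2\big],$$
$$v=\kappa^2\Big[s_0^2-s_1^2+\tfrac23\big(s_0^3-s_1^3\big)\Big].\tag{3}$$
For $\rho=\infty$, use the limiting values $D=\lambda^2$, $B=1-\lambda$ and $v=0$.

**Theorem 1 (Exact learning curve).** *Under Assumptions 1 and 2, let $\beta=\lambda\sigma\sqrt{2L/n}$ with $\lambda\in(0,1)$ fixed. Let $M\to\infty$ with $ML/n\to\rho\in[0,\infty]$. Let $\widehat f$ minimize (1), up to an additive $o_P(1)$, over networks with at most $M$ features. Then*
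$$\widehat{\mathcal E}(\widehat f)\to\sigma^2D,\qquad\sqrt{2L/n}\,\|\widehat f\|_1\to\sigma B$$
*in probability, and*
$$\widehat f-f^*\Rightarrow\mathcal N(0,\sigma^2v).$$

The level $\lambda=1$ is the usual threshold that prevents any fitting of noise. Theorem 1 describes the overfitting range below it. For example, at $\lambda=0.1$ the formulas give:

| $\rho$ | 0 | 0.42 | 0.83 | 1.36 | 3.63 | 17.4 | $\infty$ |
|---|---|---|---|---|---|---|---|
| training error $D$ | 1 | 0.443 | 0.216 | 0.105 | 0.029 | 0.013 | 0.010 |
| error variance $v$ | 0 | 0.389 | 0.435 | 0.352 | 0.137 | 0.026 | 0 |

**Corollary 1 (A bounded peak).** *For $0<\rho<\infty$ we have $0<v<1$. At fixed $\lambda$,*
$$v\sim2(1-\lambda)^2\rho\quad(\rho\to0),\qquad v\sim\frac{2(1-\lambda^{1/2})(1-\lambda^{3/2})}{3\rho}\quad(\rho\to\infty).$$

There are thus three regimes.

1) For $1\ll M\ll n/L$, the classical first descent is complete. The network learns the target and fits a negligible part of the noise.

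2) For $M\asymp n/L$, the choice of frequencies fits a constant fraction of the noise, and the test error peaks.

3) For $M\gg n/L$, the noise is spread over many small features, and the error descends to zero. The usual threshold $M=n$ lies well inside this regime.

### 4.2 The Ridgeless Regime

**Corollary 2 (Underparameterized regime).** *At fixed $\rho<\infty$, as $\lambda\downarrow0$,*
$$D\to e^{-2\rho},\qquad v\to1-e^{-2\rho}.$$

In this limit, the training error $\sigma^2D$ and the test error $\sigma^2(1+v)$ add up to $2\sigma^2$ at every $\rho$. For frozen features, the same order of limits produces a divergent peak.

**Theorem 2 (Overparameterized regime $M\ge n$).** *Under Assumptions 1 and 2, $\widehat f_0$ exists with probability tending to one. For every choice of minimizer,*
$$\sqrt{2L/n}\,\|\widehat f_0\|_1\to\sigma\quad\text{in probability},\qquad\widehat f_0-f^*\Rightarrow0.$$
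*In particular, if $|f^*|\le F$, then $\widehat f_0$ clipped to $[-F,F]$ has vanishing excess risk.*

**Remark 1 (Where the curve comes from).** The following is only a guide to the proof. Put $N=n/(2L)$. The best of about $e^L$ features has correlation $r/\sqrt N$ with a residual of root mean square $r$. Adding it with amplitude $a/\sqrt N$ changes $r^2$ by $(a^2-2ar)/N$. Formulas (2) and (3) come from the best schedule of amplitudes. The main difficulty is to show that no coordinated choice of frequencies does better.

**Remark 2 (Scope).** The results concern global minimizers and do not assert that gradient descent finds them. Convergence of the untruncated mean square is not proved. Neither is the case of exactly zero penalty with $M<n$. For polynomial ranges $R=n^\gamma$, a diagonal argument shows that the conclusions hold to any prescribed accuracy and confidence once $\gamma$ is a large enough constant.

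## 5 Conclusion

With a widely tunable spectrum, each feature carries $d\log R$ nats of information about the sample. This moves the double descent peak to $M\asymp n/(d\log R)$, bounds its height by the noise variance, and makes the second descent end at zero. The curve for a fixed exponent in $R=n^\gamma$, and the curve reached by gradient training, remain open.

## A Proofs

Rescale so that $\sigma=1$, and put $N=n/(2L)$. Then $J(f)=\widehat{\mathcal E}(f)+2\lambda\|f\|_1/\sqrt N$. Let $P$ be the law of $z=(x,y)$.

Constants $C$ may depend on any parameter held fixed as $n\to\infty$. Assumption 2 gives $n^C=e^{o(L)}$. We write "w.h.p." for "with probability tending to one". A *cell* is an integer translate of $[0,1)^d$.

Two standard facts are used throughout.

**(F1)** If each cell contains at most $k$ of the vectors $\xi_l$, then
$$\Big\|\sum_lc_le^{i\xi_l\cdot x}\Big\|_{L^2(\mu)}^2\le Ck\sum_l|c_l|^2.$$
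To see this, bound the density of $\mu$ by a multiple of a Gaussian and expand the square. By duality, if $|F|\le1$, then $\{\xi:|\int Fe^{i\xi\cdot x}d\mu|>\delta\}$ meets at most $C\delta^{-2}$ cells.

**(F2)** (Maurey's argument.) A mixture of features with total mass $A$ is within $2A/\sqrt k$ of a sum of $k$ of its features, each with amplitude $A/k$. This holds simultaneously in $L^2(\mu)$ and in the empirical $L^2$ norm, by sampling the features independently.

### A.1 The Control Problem

Fix $\lambda>0$ and $\tau\ge0$. A *path* consists of nonnegative functions $r,a,u$ on a compact interval, with $a,u\in L^2$ and $r^2$ absolutely continuous, such that
$$(r^2)'\ge a^2-2aur.$$
Its *cost* is $r_{\rm end}^2+\int(2\lambda au+\tau^2u^2)$.

Let $p_\alpha(r)$ be the root of $pr=\lambda+\tau\sqrt{p+\alpha}$, and put
$$V_\alpha(r)=\int_0^r2t\min\{1,p_\alpha(t)\}\,dt.$$
We use this for $\alpha=0$ and all $r$, and for $|\alpha|<\min(1,\lambda/2)$ and $r\le2$. In these ranges, $pr-\lambda-\tau\sqrt{p+\alpha}$ is convex in $p\ge-\alpha$ and negative at $p=-\alpha$. So for $r>0$ the root is unique, positive and smooth in the parameters.

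Since $p_0(r)=1$ only at $r=\lambda+\tau$, the value $V_\alpha(1)$ is differentiable in $\alpha$ and $\lambda$ at $\alpha=0$. Write $V_*=V_0(1)$ and $v_*=\partial_\alpha V_\alpha(1)|_{\alpha=0}$.

**Lemma 1.**

(a) *Every path has cost at least $V_0(r_{\rm start})$.*

(b) *If a sequence of paths has $\liminf r_{\rm start}\ge1$ and cost tending to $V_*$, then $r_{\rm start}\to1$ and $\int a^2\to v_*$.*

(c) *Let $\lambda<1$. For $\rho<\infty$ and $\tau=\kappa s_1$, we have $V_*=D+2\lambda B+2\rho\tau^2$. For $\rho=\infty$ and $\tau=0$, we have $V_*=D+2\lambda B$. In both cases $v_*=v$ and $\partial_\lambda V_*=2B$, the derivative being taken at fixed $\tau$.*

*Proof.* The number $p=\min\{1,p_\alpha(r)\}$ satisfies $pr-\lambda\le\tau\sqrt{p+\alpha}$. By the AM–GM inequality,
$$-\frac d{dt}V_\alpha(r)\le p(2aur-a^2)\le2\lambda au+\tau^2u^2+\alpha a^2.$$
Integrating and using $V_\alpha(r)\le r^2$ gives
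$$\text{cost}+\alpha\int a^2\ge V_\alpha(r_{\rm start}),\tag{4}$$
provided $\alpha=0$ or the path stays below $2$. This proves (a).

For (b), apply (a) to every terminal segment of the path. Since $V_0$ is strictly increasing, $\limsup\max r\le1$. Then (4) applies for small $\alpha$ of both signs, and letting $\alpha\to0$ gives $\int a^2\to v_*$.

For (c) with $\rho<\infty$, let $s(t)$ decrease from $s_0$ to $s_1$ according to $s'=-s/(2(s+1))$. By (2), this takes time $2\rho$. Set
$$r=\kappa s(s+1),\qquad a=\kappa s,\qquad u=1.\tag{5}$$
Direct calculation gives
$$(r^2)'=a^2-2ar,\quad r_{\rm start}=1,\quad r_{\rm end}^2=D,\quad\int a=B,\quad\int a^2=v.$$
Since $\lambda=\kappa s_1^2$, we have $p_0(r)=s_1^2/s^2$ along the path. Thus $\sqrt{p_0}\,a=\tau$ and $r_{\rm end}=\lambda+\tau$, so every inequality leading to (4) is an equality at $\alpha=0$. This gives $V_*$.

For this fixed path, the left side of (4) is affine in $(\alpha,\lambda)$ and touches the right side. Their derivatives therefore agree.

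For $\tau=0$, we have $p_\alpha(r)=\lambda/r$ and $V_\alpha(1)=2\lambda-\lambda^2$. ∎

### A.2 Upper Bounds

In this subsection, $\theta$ is uniform on $[-R,R]^d\times[0,2\pi]$. Call a law $Q$ *regular* if $\int(dQ/dP)^2dP\le n^4$. For regular $Q$, $|F|\le n^C$, any $\xi$ and any nonzero integer $k$, Plancherel's theorem and Markov's inequality give
$$\Pr_\omega\Big(\Big|\int Fe^{i(k\omega+\xi)\cdot x}dQ\Big|>n^{-10}\Big)\le n^{C'}e^{-L}.\tag{6}$$

Fix $\eta\in(0,1)$. Let $Q$ be regular, and let $u(z)$ satisfy $\int u^2dQ\le(1-\eta)^2$ and $\sup|u|=o(\sqrt N)$. Define the tilted law
$$Q^\theta\propto(1+N^{-1/2}u\psi_\theta)\,Q.$$
Call $\theta$ *typical* if $|\int u\psi_\theta\,dQ|$ and $|\int u^2(\psi_\theta^2-1)\,dQ|$ are at most $2n^{-10}$. Put
$$\Lambda_\theta=\mathbf 1\{\theta\text{ typical}\}\prod_{i\le n}\big(1+N^{-1/2}u(z_i)\psi_\theta(x_i)\big),\qquad\bar\Lambda_\theta=\Lambda_\theta\mathbf 1\{\Lambda_\theta\le e^{(1-\eta/2)L}\}.$$

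**Lemma 2.** *Under $Q^{\otimes n}$, for large $n$,*
$$\mathbb E(\Lambda_\theta-\bar\Lambda_\theta)\le e^{-\eta^2L/2},\qquad\mathbb E\,|\mathbb E_\theta\Lambda_\theta-1|=O(n^{-4}).$$
*The same holds with one factor of the product omitted. Moreover, $\mathbb E_\theta(Q^\theta)^{\otimes n}$ is within $O(n^{-4})$ of $Q^{\otimes n}$ in total variation.*

*Proof.* By (6), atypical $\theta$ have probability at most $n^Ce^{-L}$. For typical $\theta$, $\mathbb E\Lambda_\theta=1+O(n^{-9})$. A second-order expansion of each factor, with $n/(2N)=L$, gives
$$\mathbb E\Lambda_\theta^{1+\eta}\le\exp\big(\eta(1+\eta)(1-\eta)^2L(1+o(1))\big)\le e^{\eta(1-\eta)L}.$$
Markov's inequality yields the first bound.

Take an independent copy $\theta'$. If $|\int u^2\psi_\theta\psi_{\theta'}dQ|\le2n^{-10}$, then $\mathbb E\Lambda_\theta\Lambda_{\theta'}\le1+O(n^{-9})$. The other pairs have probability at most $n^Ce^{-L}$ by (6), and they satisfy $\mathbb E\bar\Lambda_\theta\bar\Lambda_{\theta'}\le2e^{(1-\eta/2)L}$. So $\mathbb E_\theta\bar\Lambda_\theta$ has mean $1+O(n^{-9})$ and variance $O(n^{-9})$, which gives the second bound.

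Finally, for typical $\theta$, the density of $(Q^\theta)^{\otimes n}$ is $(1+O(n^{-9}))\Lambda_\theta$. ∎

Below, $g$ is a fixed network that is close to $f^*$ in $L^2(\mu)$. Such networks exist by the Stone–Weierstrass theorem. Let $e_0$ be $y-g(x)$ clipped at a level $o(n^{1/4})$. Since $\mathbb Ey^4<\infty$, the level can be chosen so that w.h.p. no training example is clipped.

**Proposition 1.** *Let $\rho<\infty$. If $M\to\infty$ and $\liminf ML/n\ge\rho$, then $\min J\le D+2\lambda B+o_P(1)$.*

*Proof.* For $\rho=0$, use $g$. Otherwise fix $T<2\rho$, and take $a(t)$ from (5). Draw independent uniform $\theta_j$ for $j\le m=\lfloor TN\rfloor$. Starting from $Q_0=P$, define
$$r_{j-1}^2=\int e_{j-1}^2\,dQ_{j-1},\qquad u_j=(1-\eta)\operatorname{clip}_{[-1/\eta,1/\eta]}(e_{j-1}/r_{j-1}),$$
$$e_j=e_{j-1}-N^{-1/2}a(j/N)\psi_{\theta_j},\qquad Q_j\propto(1+N^{-1/2}u_j\psi_{\theta_j})\,Q_{j-1}.$$

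The phases are uniform, so the unnormalized density $\ell_j=\prod_{l\le j}(1+N^{-1/2}u_l\psi_{\theta_l})$ satisfies $\mathbb E_\theta\ell_j(z)^2\le C$ for each $z$. Hence $\int\ell_j^2dP\le n^3$ for all $j$, outside an event of probability $O(n^{-2})$.

Now apply (6) inductively to the integrals of $e_j^k(1+N^{-1/2}u_j\psi_{\theta_j})$ against $Q_{j-1}$, for $k=0,2,4$. Outside a further event of probability $O(n^{-2})$, each power of $\psi_{\theta_j}$ can be replaced by its phase average, with error $O(n^{-10})$. The case $k=0$ shows that each $Q_j$ is regular. With $a=a(j/N)$, and using $e_{j-1}u_j\ge0$, the other two cases give
$$r_j^2=r_{j-1}^2+\frac1N\Big(a^2-2a\int e_{j-1}u_j\,dQ_{j-1}\Big)+O(n^{-5}),$$
$$\int e_j^4\,dQ_j\le\int e_{j-1}^4\,dQ_{j-1}+\frac{C(1+r_{j-1}^2)}N.$$

The bracket lies between $-r_{j-1}^2$ and $a^2$. So $r_j$ stays bounded above and away from zero, and the fourth moments stay bounded, uniformly in $\eta$. It follows that $\int e_{j-1}u_j\,dQ_{j-1}=r_{j-1}+O_g(\eta)$. Comparison with (5) by Gronwall's inequality gives
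$$r_m^2=r(T)^2+O(\|g-f^*\|_{L^2(\mu)}^2)+O_g(\eta)+o(1).$$

By Lemma 2 and telescoping, $\mathbb E_\theta Q_m^{\otimes n}$ is within $o(1)$ of $P^{\otimes n}$ in total variation. Under this mixture, Chebyshev's inequality shows that w.h.p. some choice of $(\theta_j)$ has $\frac1n\sum_ie_m(z_i)^2\le r(T)^2$, up to the errors just displayed. The existence of such a choice is a property of the sample alone, so it also holds w.h.p. under $P^{\otimes n}$.

The corresponding network $g+N^{-1/2}\sum_ja(j/N)\psi_{\theta_j}$ has at most $M$ features and norm at most $(B+o(1))\sqrt N$. Let $\eta\to0$, then $g\to f^*$ and $T\to2\rho$. ∎

**Proposition 2.** *W.h.p. an interpolant exists, and $\|\widehat f_0\|_1\le(1+o_P(1))\sqrt N$.*

*Proof.* Apply Lemma 2 with $Q=P$ and $u=(1-\eta)e_0/\|e_0\|_{L^2(P)}$. This is allowed because $N\ge\sqrt n/2$. Put $F=\mathbb E_\theta[\Lambda_\theta\psi_\theta]$. If $\Lambda^{(i)}$ omits the $i$th factor, then
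$$F(x_i)=\mathbb E_\theta\,\Lambda^{(i)}_\theta\Big[\psi_\theta(x_i)+N^{-1/2}u(z_i)\big(1+\cos(2\omega\cdot x_i+2b)\big)\Big].$$

In the two oscillating terms, replace $\Lambda^{(i)}$ by its truncation, at an expected cost $O(e^{-\eta^2L/2})$. The truncation is independent of $x_i$. By Plancherel's theorem, each of these terms then has mean square at most
$$Ce^{-L}\,\mathbb E\,\mathbb E_\theta(\bar\Lambda_\theta^{(i)})^2\le Ce^{-\eta L/2}.$$
Hence $\sum_i|F(x_i)-N^{-1/2}u(z_i)|=O_P(n^{-3})$.

Put $A=\sqrt N\|e_0\|_{L^2(P)}/(1-\eta)$. The mixture $g+AF$ has mass $(1+o_P(1))A$, and its absolute errors on the labels sum to $o_P(1)$.

These errors can be corrected exactly with the functions $\mathbb E_\omega\cos(\omega\cdot(x-x_i))$, at an additional mass $o_P(1)$. Indeed, the inputs are w.h.p. $n^{-3}$-separated, so the matrix of these functions has unit diagonal and off-diagonal entries $O(n^3/R)$.

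Carathéodory's theorem turns the mixture into a network with at most $n$ features and no larger norm. Let $\eta\to0$ and $g\to f^*$. ∎

### A.3 A Gaussian Limit for Data-Dependent Networks

In the next lemma, $\mathsf P$ describes a test point and $\mathsf Q$ describes a training point.

**Lemma 3.** *Fix $T,B',D'>0$, a real number $c$ and a compactly supported Lipschitz function $\chi$. Suppose that along a subsequence, with probability bounded away from zero, some network with at most $TN$ features satisfies*
$$\|f\|_1\le B'\sqrt N,\qquad\widehat{\mathcal E}(f)\le D',\qquad\int\chi(f-f^*)\,d\mu\ge c.$$
*Then for every $\eta>0$ there are laws $\mathsf P,\mathsf Q$ of a finite-dimensional vector $(\zeta,\epsilon,G_1,\dots,G_q)$, and functions $G_0\in[-\infty,\infty]$ and $v_1,\dots,v_q\ge0$ of $\zeta$, with the following properties.*

(a) *Under $\mathsf P$, given $\zeta$, the variables $\epsilon,G_1,\dots,G_q$ are independent, $\epsilon$ has the noise law, and $G_k\sim\mathcal N(0,v_k)$. Also $\mathbb E_{\mathsf P}\chi(\sum_{k\ge0}G_k)\ge c$.*

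(b) *$\mathrm{KL}(\mathsf Q_{\zeta,\epsilon}\|\mathsf P_{\zeta,\epsilon})\le\eta$ and $\mathbb E_{\mathsf Q}(\epsilon-\sum_{k\ge0}G_k)^2\le D'$.*

(c) *The quantities*
$$t_k=2\,\mathbb E_{\mathsf Q}\big[\mathrm{KL}\big(\mathsf Q_{G_k|\zeta,\epsilon,G_{<k}}\,\|\,\mathcal N(0,v_k)\big)\,\big|\,\zeta\big]$$
*satisfy $\mathbb E_{\mathsf Q}\sum_kt_k\le T+\eta$ and $\mathbb E_{\mathsf Q}\sum_k\sqrt{v_kt_k}\le B'+\eta$.*

*Proof.* Fix a large constant $H$, and put $\delta=(B'+T+1)/H$.

**Step 1: Freezing the predictable features.** Round all parameters toward zero, to multiples of $n^{-3}$. This changes $f$ by $o(1)$ uniformly. A network is now a set of *letters* $(j,a_j,\omega_j,b_j)$. There are at most $e^Ln^C$ possible letters, and at most $n^C$ have their frequency in a given cell.

Condition on the event in the hypothesis, and choose the rounded network as a function of the sample. At most $B'N/H$ of its letters have $a_j>H/\sqrt N$. Condition on the most likely value of this set, which has probability at least $\exp(-B'n/(2H)-o(n))$.

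Let $S'$ be the set of the other letters. Choose an inclusion-maximal set $U_0$ with $\Pr(U_0\subseteq S')\ge e^{-|U_0|L/H}$, and condition on $U_0\subseteq S'$. This has probability at least $e^{-Tn/(2H)}$.

Now $f=h+\sum_{j\in S}a_j\psi_j$, where $S=S'\setminus U_0$ and $h$ is deterministic. By maximality,
$$\Pr(U\subseteq S)\le e^{-|U|L/H}\quad\text{for every set of letters }U.\tag{7}$$

**Step 2: Few seeds generate few letters.** Fix an integer $m\ge2$ and a deterministic symmetric set $\Sigma\ni0$ that meets at most $n^C$ cells. Take $k$ *seeds* in $[-nR,nR]^d$. A sequence of distinct letters is *generated* by these seeds if each of its frequencies is within distance $n$ of $\Sigma$ plus a signed sum of at most $m$ vectors. The vectors are taken, with repetitions allowed, from the seeds and the earlier frequencies of the sequence.

Rounding the seeds to integers shows that, for $k,l\le n$, the number of such sequences of length $l$ is at most
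$$e^{kL}n^{C(k+l)}.\tag{8}$$
Multiply by (7) and sum over $l>2Hk$. The sum is $o(1)$, so w.h.p.:

> **(R)** Any $k$ seeds generate at most $2Hk$ letters of $S$.

Condition on (R) for $m=2$ and $\Sigma=\{0\}$. In particular, each cell contains the frequencies of at most $2H$ letters of $S$.

**Step 3: Clusters and blocks.** Call a cell *popular* if it contains at least $N^{3/4}$ of the $4|S|^2$ vectors $\pm\omega_j\pm\omega_{j'}$. Take any $\ell\le N^{1/3}$ popular cells, and join $j,j'$ if one of their four vectors lies in these cells.

Any $k$ components of this graph are generated by $\ell+k$ seeds. By (R), the components with more than $4H$ letters number at most $\ell$ and contain at most $4H\ell$ letters in total. So there are $O(N)$ joined pairs, which forces $\ell=O(N^{1/4})$. Hence there are fewer than $N^{1/3}$ popular cells, and we may use all of them.

Call the resulting components *clusters*. Discard those with more than $4H$ letters, which changes $f$ by $O(N^{-1/6})$ uniformly. For a remaining cluster $I$, put
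$$g_I=\sum_{j\in I}a_j\psi_j,\qquad w_I=\sum_{j\in I}a_j\le4H^2/\sqrt N.$$

Sort the clusters by decreasing $w_I$. Cut the list into $q$ consecutive blocks of $\lceil\Delta N\rceil$ clusters, where $\Delta=T/q$. The last blocks may be short or empty. Let $A_k$ be $\sqrt N$ times the largest $w_I$ in block $k$, rounded up to a multiple of $1/q$.

The $A_k$ are nonincreasing. Comparing each block with the preceding one gives, for a sufficiently large fixed $q$,
$$\Delta\sum_kA_k\le B'+1/H.\tag{9}$$

Condition on the most likely of the boundedly many values of $(A_k)$, and pass to a subsequence on which this value is constant. The total conditioning event has probability at least $e^{-\delta n/2}$. For every fixed $m$ and $\Sigma$, (R) still holds w.h.p.

Define $G_0=h-f^*$, $G_k=\sum_Ig_I$ and $v_k=\sum_Ig_I^2$, where the sums run over block $k$. Each $v_k$ is a combination of cosines with frequencies in $[-2R,2R]^d$ and bounded total mass. By Cauchy–Schwarz,
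$$g_I^2\le w_I\sum_{j\in I}a_j\big(1+\cos(2\omega_j\cdot x+2b_j)\big).$$
So (F1) gives
$$v_k\le\Delta A_k^2+o_{L^2(\mu)}(1).\tag{10}$$

**Step 4: The blocks are conditionally Gaussian at a test point.** Fix real numbers $\alpha_1,\dots,\alpha_q$ and deterministic functions $|F_n|\le1$. Put
$$W=\sum_{k\ge1}\alpha_kG_k=\sum_jc_j\psi_j,\qquad Y=\sum_k\alpha_k^2v_k.$$
Here $|c_j|\le C/\sqrt N$ and $0\le Y\le C_0$ for a constant $C_0$. We claim that, in probability,
$$\sup_{\xi\in[-nR,nR]^d}\Big|\int F_ne^{i\xi\cdot x}\big(e^{iW}-e^{-Y/2}\big)d\mu\Big|\to0.\tag{11}$$

Fix an even $m$. Let $\Sigma$ be the symmetrization of the set where the Fourier transform of $\mu$ or of $F_n\mu$ exceeds $n^{-m}$ in modulus. By (F1), it meets at most $Cn^{2m}$ cells. Assume (R) for $(m,\Sigma)$ and fix $\xi$. All estimates below are uniform in $\xi$.

*Removing exceptional letters.* A *witness* for $j$ is a subset of $S\setminus\{j\}$, of size less than $m$, such that $\omega_j$ lies in $\Sigma+\{0,\pm\xi\}$ plus a signed sum of fewer than $m$ frequencies from that subset. Repetitions are allowed.

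Put $\gamma=1/\log N$. Call $j$ *exceptional* if it has an empty witness, or at least $\gamma^{-m}$ pairwise disjoint witnesses.

A random subset $U\subseteq S$ of density $\gamma$ contains a witness for a given exceptional letter with probability at least $1/2$. The letters with a witness in $U$ are generated by $|U|+1$ seeds. Taking expectations in (R) shows that there are at most $4H(\gamma|S|+1)=o(N)$ exceptional letters.

For any other $j$, let $\Gamma(j)$ be the union of a maximal disjoint family of witnesses. It has at most $m\gamma^{-m}$ elements and meets every witness for $j$.

Delete the exceptional letters, and also the letters that lie in more than $m\gamma^{-m-1}$ of the sets $\Gamma(j)$. This deletes $o(N)$ letters. It changes $W$ by $o(1)$ in $L^2(\mu)$, by (F1), and changes $Y$ by $o(1)$ uniformly. So it suffices to treat the sums after deletion, which we still denote by $W$ and $Y$.

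*Computing moments.* Write $j\sim j'$ if the two letters are in the same cluster, including the case $j=j'$, or if one lies in the set $\Gamma$ of the other. This graph has degree at most $(\log N)^C$.

For $l\le m$, expand $W^l$ over tuples $(j_1,\dots,j_l)$, and consider the graph induced on the $l$ positions. There are three cases.

- Some position is isolated. The other letters are then not a witness for its letter. So no signed sum of the $l$ frequencies, with or without $\xi$ added, lies in $\Sigma$. Against $\mu$ or $F_ne^{i\xi\cdot x}\mu$, these tuples contribute $O(N^{l/2}n^{-m})=o(1)$.
- No position is isolated, and some component has at least three positions. There are at most $N^{(l-1)/2}(\log N)^C$ such tuples, so they contribute $o(1)$ uniformly.
- All components are pairs. Then $l$ is even. Up to tuples of the second kind, their sum is $(l-1)!!\,\widetilde Y^{l/2}$, where $\widetilde Y=\sum_{j\sim j'}c_jc_{j'}\psi_j\psi_{j'}$.

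The difference $\widetilde Y-Y$ involves only pairs from different clusters, so all its frequencies lie in unpopular cells. By (F1),
$$\|\widetilde Y-Y\|_{L^2(\mu)}^2\le N^{3/4}\cdot N(\log N)^C\cdot N^{-2}.$$
Since $|\widetilde Y|\le(\log N)^C$, we may replace $\widetilde Y$ by $Y$.

Thus, against either measure and up to $o(1)$, $W^l$ integrates like the $l$th moment of $\mathcal N(0,Y)$. Taylor's theorem bounds the integral in (11) by $2(C_0/2)^{m/2}/(m/2)!+o(1)$. As $m$ is arbitrary, (11) follows.

*Passing to the limit.* Evaluate $(G_0,v_1,\dots,v_q,\epsilon,G_1,\dots,G_q)$ at an independent test example. These laws are tight by (F1), with $G_0$ taking values in $[-\infty,\infty]$. Let $\mathsf P$ be a subsequential limit, and put $\zeta_0=(G_0,v_1,\dots,v_q)$.

Any fixed polynomial in the $v_k$ is a combination of exponentials $e^{i\xi\cdot x}$ with bounded total mass, so it may be inserted into (11). Take $F_n$ to be a continuous function of $G_0$. It follows that under $\mathsf P$, given $\zeta_0$, the $G_k$ with $k\ge1$ are independent $\mathcal N(0,v_k)$ variables. The noise is independent of everything else, and (10) gives $v_k\le\Delta A_k^2$.

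**Step 5: The information in the first $k$ blocks.** By (F2), approximate each $v_k$ to within $o(1)$, in $L^2(\mu)$ and on the sample, by $\lceil\sqrt N\rceil$ cosines with rounded parameters. These approximations take $e^{o(n)}$ possible values.

Let $\mathcal C_k$ record all of them, together with the letters and block labels of the first $k$ blocks. Those letters are generated by at most $k\lceil\Delta N\rceil+N^{1/3}$ seeds. By (8) and $N\log n=o(n)$, the entropy of $\mathcal C_k$ is at most $nk\Delta/2+o(n)$. Under the conditioned law, therefore,
$$\mathrm{KL}\big(\operatorname{law}(z_{1:n},\mathcal C_k)\,\big\|\,P^{\otimes n}\otimes\operatorname{law}(\mathcal C_k)\big)\le\frac n2\big(\delta+k\Delta+o(1)\big).$$

Relative entropy is convex, and it is superadditive with respect to a product reference measure. So the same bound, divided by $n$, holds for one uniformly chosen training example in place of the whole sample.

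Evaluate our vector at that example. The entropy bound gives tightness, so its law has a subsequential limit $\mathsf Q$. By data processing and lower semicontinuity,
$$2\,\mathrm{KL}\big(\mathsf Q_{\zeta_0,\epsilon,G_1,\dots,G_k}\,\|\,\mathsf P_{\zeta_0,\epsilon,G_1,\dots,G_k}\big)\le\delta+k\Delta,\qquad0\le k\le q.\tag{12}$$
In particular, $\mathsf Q\ll\mathsf P$. Weak convergence gives the inequality for $\chi$ in (a), and Fatou's lemma gives the training error bound in (b).

**Step 6: Summing the constraints.** Let $k_0$ be the number of indices with $A_k>\sqrt H$. By (9), $k_0\Delta\le(B'+1)/\sqrt H$. Put $\zeta=(\zeta_0,G_1,\dots,G_{k_0})$ and absorb these blocks into $G_0$. For large $H$, (12) at $k_0$ gives the entropy bound in (b).

Let $\bar t_k\ge0$ be the increments of the left side of (12). Then $\sum_{l\le k}\bar t_l\le\delta+k\Delta$, and the chain rule gives $\bar t_k=\mathbb E_{\mathsf Q}t_k$ for $k>k_0$. Summation by parts against the nonincreasing sequence $\min(A_k,\sqrt H)$ yields
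$$\sum_{k>k_0}A_k\bar t_k\le\delta\sqrt H+\Delta\sum_kA_k.$$
Finally, $\sqrt{v_kt_k}\le A_k(\Delta+t_k)/2$. Since $\delta\sqrt H\to0$ as $H\to\infty$, (9) gives (c) after renumbering the blocks. ∎

### A.4 The Lower Bound

**Proposition 3.** *Fix $\lambda>0$ and $\tau\ge0$.*

(a) *For each $T<\infty$, the minimum of $J$ over networks with at most $TN$ features is at least $V_*-\tau^2T-o_P(1)$.*

(b) *Let $\chi$ be compactly supported and Lipschitz, and let $c>0$. There is $\eta>0$, independent of $T$, such that w.h.p. every such network with $J(f)\le V_*-\tau^2T+\eta$ satisfies*
$$\Big|\int\chi(f-f^*)\,d\mu-\mathbb E\chi(\sqrt{v_*}Z)\Big|\le c.$$

*For $\tau=0$, both statements hold with no restriction on the number of features.*

*Proof.* We use Föllmer's representation [Föllmer, 1985; Lehec, 2013]. If a law $\nu$ has finite entropy relative to $\mathcal N(0,1)$, then there are a Brownian motion $W$ and an adapted process $U$ with
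$$W_1+\int_0^1U_t\,dt\sim\nu,\qquad\mathbb E\int_0^1U_t^2\,dt=2\,\mathrm{KL}(\nu\|\mathcal N(0,1)).$$

Take the laws of Lemma 3 and work under $\mathsf Q$, given $\zeta$. Represent each $G_k/\sqrt{v_k}$ in this way on the interval $[k-1,k]$, conditionally on the earlier variables. Blocks with $v_k=0$ vanish and can be skipped.

Let $X$ start at $\epsilon-G_0$ and satisfy $dX=-\sqrt{v_k}\,(dW+U\,dt)$ on the $k$th interval. It ends at $\epsilon-\sum_{k\ge0}G_k$. Its conditional second moments are finite by parts (b) and (c) of the lemma. Put
$$r^2=\mathbb E[X^2\mid\zeta],\qquad u^2=\mathbb E[U^2\mid\zeta],\qquad a=\sqrt{v_k}.$$
By Itô's formula and Cauchy–Schwarz, $(r,a,u)$ is a path. It has $\int a^2=\sum v_k$, $\int u^2=\sum t_k$ and $\int au\le\sum\sqrt{v_kt_k}$. Hence
$$\mathbb E_{\mathsf Q}[\text{cost}]\le D'+2\lambda(B'+\eta)+\tau^2(T+\eta).\tag{13}$$

Now take any sequence of such pairs of laws with $\eta\to0$. By Pinsker's inequality, the conditional law of $\epsilon$ given $\zeta$ tends to the noise law in total variation, in probability. Fatou's lemma, together with compactness of $[-\infty,\infty]$, then gives
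$$r_{\rm start}^2\ge1+\min(G_0^2,1)-o_P(1).\tag{14}$$
By Lemma 1(a), the cost is at least $V_*-o_P(1)$.

Suppose (a) fails. Split the bounded range of $\|f\|_1/\sqrt N$ into finitely many short intervals. This gives $B',D'$ that satisfy the hypothesis of Lemma 3, with $\chi=0$ and $c=0$, and have $D'+2\lambda B'+\tau^2T<V_*$. That contradicts (13).

Suppose (b) fails for a sequence $\eta\to0$. After replacing $\chi$ by $-\chi$ if necessary, the same splitting gives laws with
$$\mathbb E_{\mathsf Q}[\text{cost}]\le V_*+o(1),\qquad\mathbb E_{\mathsf P}\chi\Big(\sum_{k\ge0}G_k\Big)\ge\mathbb E\chi(\sqrt{v_*}Z)+c.$$
The cost is nonnegative and at least $V_*-o_P(1)$, so it tends to $V_*$ in probability. By Lemma 1(b) and (14), $G_0\to0$ and $\sum v_k\to v_*$ in $\mathsf Q$-probability.

The same holds under $\mathsf P$, because the two laws of $\zeta$ merge in total variation. By Lemma 3(a), $\sum_{k\ge0}G_k$ then converges under $\mathsf P$ to $\mathcal N(0,v_*)$, a contradiction.

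For the last assertion, a network with bounded $J$ has $\|f\|_1=O(\sqrt N)$. By (F2), reducing it to $\lf͏loor TN\rfloor$ features changes $J$ and $\int\chi(f-f^*)\,d\mu$ by $O(T^{-1/2})$. Take $T$ large. ∎

### A.5 Proofs of the Main Results

*Proof of Theorem 1.* Choose $\tau$ as in Lemma 1(c). Proposition 1 gives $J(\widehat f)\le D+2\lambda B+o_P(1)$. For $\rho=\infty$, apply it with finite values of $\rho$ tending to infinity.

Apply Proposition 3 with $T\downarrow2\rho$, or with no restriction on the width when $\rho=\infty$. Part (a) gives the matching lower bound. Part (b) gives $\widehat f-f^*\Rightarrow\mathcal N(0,v)$, since compactly supported Lipschitz functions determine weak convergence to a probability law.

Now apply part (a) with the same $\tau$ and with $\lambda'$ near $\lambda$. Subtracting the limit of $J(\widehat f)$ gives
$$2(\lambda'-\lambda)\|\widehat f\|_1/\sqrt N\ge V_*(\lambda')-V_*(\lambda)-o_P(1).$$
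Letting $\lambda'\to\lambda$ from both sides shows that $\|\widehat f\|_1/\sqrt N\to B$. Consequently $\widehat{\mathcal E}(\widehat f)\to D$. ∎

*Proof of Corollaries 1 and 2.* From (3),
$$0<v<\frac{1+2s_0/3}{(1+s_0)^2}<1.$$
As $\rho\to0$, the amplitude in (5) tends to $1-\lambda$, on an interval of length $2\rho$. As $\rho\to\infty$, (2) gives $s_1\sim\sqrt\lambda\,s_0$ and $\rho\sim(1-\sqrt\lambda)s_0$. These yield Corollary 1.

At fixed $\rho$, (2) gives $s_0/(s_0+1)=\lambda(s_0/s_1)^2\le\lambda e^{2\rho}$. So $s_0\to0$ and $s_1/s_0\to e^{-\rho}$ as $\lambda\to0$. Substituting into (3) gives Corollary 2. ∎

*Proof of Theorem 2.* Proposition 2 gives existence and the upper bound on the norm. Take $\lambda=1/2$ and $\tau=0$, so that $V_*=3/4$ and $v_*=0$. For a fixed network $g$, the network $f=(\widehat f_0+g)/2$ satisfies
$$J(f)=\frac{1+\|g-f^*\|_{L^2(\mu)}^2}4+\frac{\|\widehat f_0\|_1}{2\sqrt N}+o_P(1).$$
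Proposition 3(a), followed by $g\to f^*$, gives $\|\widehat f_0\|_1/\sqrt N\ge1-o_P(1)$.

Thus $J(f)$ is arbitrarily close to $V_*$ when $g$ is close to $f^*$. By Proposition 3(b), $f-f^*$ is then w.h.p. arbitrarily small in $\mu$-measure. So is $\widehat f_0-f^*=2(f-f^*)-(g-f^*)$. The statement about clipping follows by bounded convergence. ∎
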